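\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Sample Complexity for Continual Private Synthetic Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

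\begin{abstract}
Longitudinal surveys follow the same people over many waves, and their curators would like to publish differentially private synthetic panels while the study is still running. In the continual-release model of Bun, Gaboardi, Neunhoeffer and Zhang, each synthetic wave is published before the next real wave is seen and is never revised. For {\it static} data, any family of queries can be preserved with a sample size polynomial in the dimension and in the logarithm of the number of queries. Whether this remains true under continual release has been {\it open}, even for two-way marginals.

We show that it does not, and we determine the correct rates. For a fixed number $T$ of waves with $d$ binary attributes each, and a fixed small error, the worst-case sample complexity of $K$ queries is of order $d^{T}\log K$ under pure privacy. Under $(\eps,\delta)$-privacy it is of order $d^{T-1/2}\log K$, up to a factor $\sqrt{\log(1/\delta)}$. For one bit per wave, preserving all two-way marginals to a small error $\alpha$ takes $\exp(\tilde\Theta(\min\{T,\sqrt{T/\alpha}\}))$ individuals. The lower bounds are information-theoretic and embed an interactive proof in the panel. The upper bounds fit one conditional law at a time, against tests that anticipate every conditional law that may be fitted later.
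\end{abstract}

\section{Introduction}

Synthetic data are a common way to share sensitive records in official statistics, medicine and the social sciences, because an analyst can treat them like the original table. Many important data sets in these fields are longitudinal. The same individuals are interviewed in wave after wave, and the questions of interest relate an answer given today to one given years earlier. A curator cannot wait for such a study to end. Nor can it replace the synthetic population after each wave without contradicting analyses of earlier releases. Bun, Gaboardi, Neunhoeffer and Zhang \cite{BGNZ} formalized these requirements: after each wave the curator appends one entry to every synthetic record, and the whole sequence of releases must be differentially private \cite{DMNS}.

The static problem is well understood. Blum, Ligett and Roth \cite{BLR} showed that, at constant error and privacy level, $O(d\log K)$ individuals suffice to preserve any $K$ queries on $d$ binary attributes. Under approximate privacy this improves to $\tilde O(\sqrt d\log K)$ \cite{HR}, which is optimal \cite{BUV}. Synthetic records need no more samples than numerical answers, since one can search for a data set that fits the answers. This argument breaks down under continual release, where the past entries are frozen and may have no extension that fits. The algorithms of \cite{BGNZ} overcome this for two families: queries on a window of consecutive waves, and queries on cumulative counts. A window as long as the study covers every query, but it amounts to a histogram with $2^{dT}$ cells.

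We therefore ask:
\begin{center}
\emph{How many individuals are needed to generate private synthetic data wave by wave,\\ when nothing that has been released can be taken back?}
\end{center}
We answer this for worst-case query families and for two-way marginals. Both answers have the same source. Through later waves, the real population can prove statements about its earlier entries, and an accurate synthetic population has to imitate the proofs. An early release must therefore pass far more tests than the queries suggest.

\paragraph{Our work and contributions.} We make three contributions.

{\bf (i) Sharp rates for arbitrary queries.} We give a continual synthesizer for every finite query family, with a matching lower bound (Theorems~\ref{thm:gen-upper} and~\ref{thm:gen-lower}). For fixed $T$ and fixed small error, the worst-case sample complexity is of order
\[
d^{T}\log K/\eps\quad\text{under pure privacy},\qquad d^{T-1/2}\log K/\eps\quad\text{under approximate privacy},
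\]
the latter up to $\sqrt{\log(1/\delta)}$. This holds for $K$ ranging from polynomial to doubly exponential in $d$. The case $T=1$ gives the static rates, and each further wave costs a factor $d$.

{\bf (ii) An exponential lower bound for two-way marginals.} With one bit per wave, preserving the joint law of every pair of waves to error $\alpha\le\alpha_0$ requires
\[
\exp\big(\tilde\Omega(\min\{T,\sqrt{T/\alpha}\})\big)
\]
individuals, unless $\delta$ is of order $1/n$ or larger (Theorem~\ref{thm:marg-lower}). Polynomially many suffice to answer the same queries continually, or to synthesize the panel after the last wave. On our hard instance, every accurate synthesizer copies the identifiers of real people.

{\bf (iii) A matching synthesizer for marginals.} The exponent in (ii) is correct up to logarithmic factors (Theorem~\ref{thm:marg-upper}). Each synthetic record is sampled from a next-bit predictor of randomly chosen complexity, conditionally on a hidden, corrected copy of its own history.

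Our subject is sample complexity. The algorithms are not computationally efficient, and in (i) we do not match the dependence of the leading factor on $T$ and $\alpha$.

\paragraph{Related literature.} The closest work is \cite{BGNZ}, which introduced the model and gave nearly tight error bounds for its two query families. A recent preprint \cite{card} studies a cardinality-preserving version. Continual observation of numerical statistics goes back to \cite{DNPR,CSS}. Gaps between offline and online query answering appear in \cite{JRSS}, where the data arrive online, and in \cite{BSU}, where the queries do. In the static setting the known separations between synthetic data and numerical answers are computational \cite{DNRRV,UV}. From Ullman and Vadhan \cite{UV} we take the idea of attaching a probabilistically checkable proof to each record, so that marginals enforce a global property. Their argument relies on digital signatures, whereas ours needs no cryptography.

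Second, our lower bounds draw on interactive proofs. The basic protocol is a form of sum-check \cite{LFKN,Meir}. Interaction is known to let a verifier look up an entry of a huge table from a short random summary \cite{Raz,CCMTV}. To tolerate corrupted rounds we merge claims from many earlier rounds, in the spirit of Condon, Feigenbaum, Lund and Shor \cite{CFLS}, and we sparsify the merging with depth-robust graphs \cite{EGS,ABP}. The final privacy steps are the standard packing \cite{HT} and fingerprinting \cite{BUV,DSSUV} arguments.

Third, our fitting routine is a conditional version of private multiplicative weights \cite{HR,HLM}, and is related to the simulation lemmas of \cite{TTV,JP}. The synthesizer for marginals uses three further known ideas: energy increments along a hierarchy of complexities \cite{AFKS}, the product-of-errors principle of doubly robust estimation \cite{BR}, and the conversion of a small distinguishing advantage into a small statistical correction \cite{MauT}.

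To our knowledge, no earlier result in the model of \cite{BGNZ} improves on the histogram for arbitrary queries, or proves a lower bound that is superpolynomial in $d$, $T$ and $\log K$.

\paragraph{Notations.} We write $[m]=\{1,\dots,m\}$, and $\mu f$ for the mean of $f$ under $\mu$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. A tilde hides logarithmic factors; in exponents these are powers of $\log(2T/\alpha)$. A \emph{test class} is a finite set of $[-1,1]$-valued functions that contains $0$ and is closed under negation.

\section{Problem Setup}\label{sec:setup}

Let $\cX=\{0,1\}^d$. A \emph{panel} is a list $X=(x_1,\dots,x_n)$ of records $x_i=(x_i^1,\dots,x_i^T)\in\cX^T$, and its $t$-th \emph{wave} is $(x_i^t)_{i\in[n]}$. A query is a function $q:\cX^T\to[0,1]$, and $q(X)$ is its average over the records. This includes queries on a prefix of the waves, which can be evaluated before the study ends. Throughout, $0<\eps\le1$, $0\le\delta\le1/e$ and $0<\alpha\le1/2$.

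\begin{definition}[Continual synthesizer]
For $t=1,\dots,T$, a continual synthesizer receives wave $t$ of $X$ and then outputs wave $t$ of a synthetic panel $Y$ with records in $\cX^T$. It is $(\eps,\delta)$-private if
\[
\P_X(Y\in\mathcal E)\le e^\eps\,\P_{X'}(Y\in\mathcal E)+\delta
\]
for all events $\mathcal E$ and all panels $X,X'$ that differ in one record. It is $\alpha$-accurate for a family $\cQ$ if, for every $X$, we have $\max_{q\in\cQ}|q(Y)-q(X)|\le\alpha$ with probability at least $0.99$.
\end{definition}

The synthesizer knows $n$, $T$ and $\cQ$, may keep hidden state, and has unlimited computing power. Our algorithms output $n$ records. Our lower bounds allow any positive number of records, fixed at the first release. The \emph{sample complexity} $n^\star_{\eps,\delta}(\cQ,\alpha)$ is the least $n_0$ such that a private and accurate synthesizer exists for every $n\ge n_0$.

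The first $t$ released waves are an $(\eps,\delta)$-private function of the first $t$ real waves. Indeed, their law does not depend on later waves, which may be set to zero. Our lower bounds use privacy only in this form.

\paragraph{Preliminaries on private selection.} Suppose that each of $N$ options has a score that changes by at most $4/n$ when one record changes. The exponential mechanism \cite{MT} is $(\eps_0,0)$-private, and with probability $1-\beta$ it returns an option whose score is within $8\log(N/\beta)/(\eps_0n)$ of the maximum. By composition \cite{DRV}, an adaptive sequence of at most $J$ selections is $(\eps,0)$-private for $\eps_0=\eps/J$, and $(\eps,\delta)$-private for $\eps_0=\eps/\sqrt{8J\log(1/\delta)}$.

Given a tolerance $\gamma$, we call a selection \emph{successful} if its score is within $\gamma/3$ of the maximum. If each selection has at most $e^s+1$ options, then all are successful with probability at least $0.995$, provided that
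\begin{equation}\label{eq:n}
n\ge \frac{C\,(s+\log(2J))}{\gamma\,\eps_0}.
\end{equation}

\section{Algorithm design and consistency property}\label{sec:alg}

Both of our synthesizers access the data only through one routine, which fits a conditional law.

\paragraph{Conditional fitting.} The routine is given a \emph{source} law $P$ of a pair $(u,y)$ and a \emph{target} law $\mu$ of a pair $(u,z)$, on finite sets and with the same marginal for $u$. The variable $y$ may be absent. Each law is an average of $n$ laws, the $i$-th of which depends only on record $i$ and on earlier private outputs. The routine is also given a strictly positive \emph{base kernel} $\rho_0(z\mid u,y)$ and a test class $\cF$ of functions of $(u,z)$. For a function $g(u,z)$, called a \emph{tilt}, define
\[
\bar g(u,y)=\log\sum_z\rho_0(z\mid u,y)e^{g(u,z)},\qquad
\rho_g(z\mid u,y)=\rho_0(z\mid u,y)\,e^{g(u,z)-\bar g(u,y)},
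\]
and
\[
\Phi(g)=\mu g-P\bar g,\qquad
\Delta_g(f)=\mu f-\E_{(u,y)\sim P}\,\E_{z\sim\rho_g(\cdot\mid u,y)}f(u,z).
\]

\begin{algorithm}[h]
\caption{Private conditional fitting}\label{alg:fit}
\begin{algorithmic}[1]
\STATE {\bf Input:} $P$, $\mu$, $\rho_0$, $\cF$, a tolerance $\gamma$, and a bound $\Lambda$ on $\Phi$.
\STATE Set $g=0$, $\eta=\gamma/3$ and $M=\lfloor18\Lambda/\gamma^2\rfloor+1$.
\FOR{at most $M$ rounds}
\STATE Run the exponential mechanism on $\cF\cup\{\mathsf{stop}\}$, with score $\Delta_g(f)$ for $f$ and $2\gamma/3$ for $\mathsf{stop}$.
\STATE If it returns $\mathsf{stop}$, leave the loop. If it returns $f$, replace $g$ by $g+\eta f$.
\ENDFOR
\RETURN the tilt $g$, which determines the kernel $\rho_g$.
\end{algorithmic}
\end{algorithm}

The scores have sensitivity at most $4/n$. The output is $\eta$ times a sum of $M$ members of $\cF$. We call such functions the \emph{conceivable} tilts. There are at most $|\cF|^M$ of them, and this set does not depend on the data.

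\begin{proposition}[Property of the fitted kernel]\label{prop:fit}
Suppose that $\Phi\le\Lambda$ and all selections are successful. Then the output of Algorithm~\ref{alg:fit} satisfies
\[
\max_{f\in\cF}|\Delta_g(f)|\le\gamma
\qquad\text{and}\qquad
\E_P\,\KL(\rho_g\,\|\,\rho_0)\le7\,\Phi(g).
\]
\end{proposition}

The second inequality says that the kernel moves only as far as its progress justifies. We need it in Section~\ref{sec:marg-upper}.

\begin{proof}
A selected test has $\Delta_g(f)\ge\gamma/3=\eta$. By Hoeffding's lemma,
\[
\overline{g+\eta f}-\bar g=\log\E_{\rho_g}e^{\eta f}\le\eta\,\E_{\rho_g}f+\eta^2/2 .
\]
Each update therefore raises $\Phi$ by at least $\eta\Delta_g(f)-\eta^2/2\ge\eta^2/2$. Since $\Phi(0)=0$, the number $j$ of updates satisfies $j\le2\Phi(g)/\eta^2<M$. The loop thus ends with $\mathsf{stop}$, so every test has score at most $\gamma$. This gives the first claim because $\cF=-\cF$. For the second,
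\[
\E_P\,\KL(\rho_g\|\rho_0)=\Phi(g)-\Delta_g(g)\le\Phi(g)+j\eta\gamma=\Phi(g)+3j\eta^2\le7\Phi(g).\qedhere
\]
\end{proof}

\paragraph{Consistency property.} The kernels are fitted on real histories but run on synthetic ones. This is harmless if the earlier tests anticipate the later kernels. For a kernel $\kappa$, write $(\kappa f)(u)=\sum_z\kappa(z\mid u)f(u,z)$.

\begin{proposition}[Consistency]\label{prop:chain}
Let $\mu_i$ be the law of the first $i$ terms of a random sequence. Let $\nu_i$ be the law obtained by sampling successively from kernels $\kappa_1,\dots,\kappa_i$. Suppose that $|\mu_if-\mu_{i-1}(\kappa_if)|\le\gamma$ for all $i$ and $f\in\cF_i$, and that $\kappa_i\cF_i\subseteq\cF_{i-1}$ for $i\ge2$. Then $|\nu_if-\mu_if|\le i\gamma$ for all $f\in\cF_i$.
\end{proposition}

\begin{proof}
We have $\nu_if-\mu_if=(\nu_{i-1}-\mu_{i-1})(\kappa_if)+\big(\mu_{i-1}(\kappa_if)-\mu_if\big)$. Induct on $i$, starting from $\nu_0=\mu_0$.
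\end{proof}

\section{Sample Complexity Theory}\label{sec:theory}

We first treat arbitrary queries, where both the algorithm and the obstruction appear in their simplest form. We then refine both arguments for marginals.

\subsection{Arbitrary Queries: Upper Bound}

\begin{theorem}[General upper bound]\label{thm:gen-upper}
For every family $\cQ$ of at most $K$ queries, $K\ge2$,
\[
n^\star_{\eps,0}(\cQ,\alpha)\le\Big(\frac{CT}{\alpha}\Big)^{5T}\frac{d^{T}\log(dK)}{\eps},
\qquad
n^\star_{\eps,\delta}(\cQ,\alpha)\le\Big(\frac{CT}{\alpha}\Big)^{5T}\frac{d^{T-1/2}\log(dK)\sqrt{\log(1/\delta)}}{\eps}.
\]
\end{theorem}

For any fixed number of waves, this is polynomial in the number of attributes. It also applies to a long study that is published in a bounded number of installments, by treating each installment as one wave.

\begin{proof}
Let $\gamma=\alpha/(2T)$ and $\Lambda=d$, so that $M+1\le74\,dT^2/\alpha^2$. All base kernels are uniform on $\cX$. Before seeing any data, set $\cF_T=\cQ\cup(-\cQ)\cup\{0\}$ and, for $t=T,\dots,2$,
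\[
\cF_{t-1}=\{\rho_gf:\ f\in\cF_t,\ g\text{ a conceivable tilt for }\cF_t\}.
\]
Then $|\cF_{t-1}|\le|\cF_t|^{M+1}$. Every class therefore has logarithmic size at most $s=(M+1)^{T-1}\log(2K+1)$.

Let $\mu_t$ be the empirical law of the first $t$ waves. At wave $t$, run Algorithm~\ref{alg:fit} with source $\mu_{t-1}$, target $\mu_t$ and tests $\cF_t$. The bound $\Phi\le d$ holds because $\bar g(u)\ge g(u,z)-d\log2$ for every $z$. Extend each of $n$ synthetic records independently with the resulting kernel $\kappa_t$.

The procedure makes at most $J=TM$ selections, and the rest is post-processing. If all selections succeed, Propositions~\ref{prop:fit} and~\ref{prop:chain} give $|\nu_Tq-\mu_Tq|\le\alpha/2$ for all $q\in\cQ$. Given the kernels, the synthetic records are independent with law $\nu_T$. By Hoeffding's inequality, the sampling error is at most $\alpha/2$ with probability $0.995$ once $n\ge C\alpha^{-2}\log K$. Substituting $s$, $J$ and the two choices of $\eps_0$ into \eqref{eq:n} gives the two bounds.
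\end{proof}

\subsection{Arbitrary Queries: Lower Bound}

\begin{theorem}[General lower bound]\label{thm:gen-lower}
Suppose that $CT\log(2dT)\le\log K\le d^{-T}2^{d/2}$. There is a family $\cQ$ of at most $K$ Boolean queries such that, for $\alpha\le0.01$ and $\delta\le c\eps/(d^T\log K)$,
\[
n^\star_{\eps,0}(\cQ,\alpha)\ge\Big(\frac{c}{\log(2T)}\Big)^{T}\frac{d^{T}\log K}{\eps},
\qquad
n^\star_{\eps,\delta}(\cQ,\alpha)\ge\Big(\frac{c}{\log(2T)}\Big)^{T}\frac{d^{T-1/2}\log K}{\eps}.
\]
\end{theorem}

A query can describe a table of only about $\log K$ bits. Each later wave lets a record reduce a claim about one table to a claim about a table roughly $d$ times smaller. The first release is thus tested, in effect, against tables with about $d^{T-1}\log K$ entries.

\begin{proof}
Let $\F$ be the field with $2^\lambda$ elements, where $\lambda=\lceil\log_2(200T)\rceil$. Set
\[
A=\lfloor d/\lambda\rfloor,\qquad N_0=\lfloor\log K/(2\lambda)\rfloor,\qquad N=A^{T-1}N_0,\qquad d'=\lfloor d/2\rfloor .
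\]
For large $C$, the hypothesis makes $d$ larger than $\lambda$ and than any prescribed constant. It also gives
\[
(c/\log(2T))^Td^{T-1}\log K\le N\le2^{d'}.
\]
Fix a multiset $\cR\subset\F^A$ of size $3|\F|d$ such that every nonzero vector is orthogonal to at most a fraction $2/|\F|$ of its members. A random multiset has this property with positive probability: by the Chernoff bound, each of the fewer than $2^d$ nonzero vectors violates it with probability at most $e^{-d}$.

\paragraph{The panel.} The first entry of a record holds an identifier $i=(u_1,\dots,u_{T-1},v)\in[A]^{T-1}\times[N_0]$ and a payload $z\in\{-1,1\}^{d'}$. Invalid bit strings are decoded by an arbitrary fixed rule. We identify the two signs with two distinct elements of $\F$.

Let $j\in[d']$, and let $D_0$ be a table that assigns a sign to each identifier. Draw $r_1,\dots,r_{T-1}$ independently and uniformly from $\cR$, and define
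\[
D_t(u_{t+1},\dots,u_{T-1},v)=\sum_{a\in[A]}r_t(a)\,D_{t-1}(a,u_{t+1},\dots,u_{T-1},v).
\]
In wave $t+1$, an individual with identifier $i$ reports
\[
w_t^\circ(i)=\big(D_{t-1}(a,u_{t+1},\dots,u_{T-1},v)\big)_{a\in[A]}\in\F^A .
\]
This fits in $d$ bits. Waves $1,\dots,t+1$ do not depend on $r_t$.

\paragraph{The queries.} There is one query for each value of $(j,r_1,\dots,r_{T-1},D_{T-1})$. It accepts a record $((i,z),w_1,\dots,w_{T-1})$ if
\[
w_1(u_1)=z_j,\qquad w_{t+1}(u_{t+1})=\ip{r_t}{w_t}\quad(t\le T-2),\qquad D_{T-1}(v)=\ip{r_{T-1}}{w_{T-1}}.
\]
For $T=1$ it accepts if $D_0(v)=z_j$. There are at most $d\,|\cR|^{T-1}2^{\lambda N_0}\le K$ queries.

Consider the query that matches the panel. It accepts every real record with $D_0(i)=z_j$. Let $((I,Z),w_1,\dots,w_{T-1})$ be a uniformly chosen synthetic record, and suppose that it is accepted although $D_0(I)\ne Z_j$. Then $w_1\ne w_1^\circ(I)$. At the last $t$ with $w_t\ne w_t^\circ(I)$, the checks force $\ip{r_t}{w_t-w_t^\circ(I)}=0$. The difference $w_t-w_t^\circ(I)$ is independent of $r_t$. A union bound over $t$ shows that a false acceptance has probability at most $2T/|\F|\le0.01$.

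Accuracy bounds the expected error of the query by $0.02$. Hence, for any joint law of the first wave, $j$ and $D_0$,
\begin{equation}\label{eq:forced}
\P(D_0(I)=Z_j)\ge\P(D_0(i)=z_j)-0.03,
\end{equation}
where $(i,z)$ belongs to a uniformly chosen real record. From now on each identifier is held by $m$ individuals, so $n=Nm$, and $j$ is uniform and independent of the first wave. The pair $(I,Z)$ is a private function of the first wave.

\paragraph{Pure privacy.} Let $m=\lfloor d'/(16\eps)\rfloor$. Give all holders of $i$ the same uniformly random payload $z_i$, independently over $i$, and put $D_0(i)=z_{ij}$. By \eqref{eq:forced} and Markov's inequality, $Z$ agrees with $z_I$ in at least $3d'/4$ coordinates with probability at least $0.88$.

Now fix $i$ and replace $z_i$ in the input by an independent copy. This changes $m$ records and preserves the law of $I$. Group privacy and Hoeffding's inequality give
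\[
\P(I=i,\ Z\text{ agrees with }z_i\text{ in at least }3d'/4\text{ coordinates})\le e^{\eps m}e^{-d'/8}\,\P(I=i).
\]
Summing over $i$ yields $0.88\le e^{-d'/16}$, a contradiction. Thus $n^\star_{\eps,0}>Nm$.

\paragraph{Approximate privacy.} Let $m=\lfloor\sqrt{d'}/(8\eps)\rfloor$, so that $n\delta<1/16$. Draw independent uniform vectors $\theta_i\in[-1,1]^{d'}$. Given these, draw the payloads $z_{i1},\dots,z_{im}$ independently, with independent coordinates and mean $\theta_i$. Let $D_0(i)$ be a further independent sign with mean $\theta_{ij}$. Then $\P(D_0(i)=z_j)=2/3$, and \eqref{eq:forced} gives $\E\ip{Z}{\theta_I}\ge d'/4$.

Put $S_{ia}=1\{I=i\}\ip{Z}{z_{ia}-\theta_i}$. For fixed $i$ and a coordinate $l$, let $\psi(\theta)=\E[1\{I=i\}Z_l\mid\theta_{il}=\theta]$. Differentiating the likelihood gives
\[
(1-\theta^2)\psi'(\theta)=\E\Big[1\{I=i\}Z_l\sum_a(z_{ial}-\theta)\,\Big|\,\theta_{il}=\theta\Big].
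\]
Integration by parts gives $\E[(1-\theta^2)\psi'(\theta)]=2\E[\theta\psi(\theta)]$ for uniform $\theta$. Summing over $i$ and $l$,
\begin{equation}\label{eq:fp}
\sum_{i,a}\E S_{ia}=2\,\E\ip{Z}{\theta_I}\ge d'/2 .
\end{equation}
Define $S'_{ia}$ in the same way, but with $(I,Z)$ computed from an input in which $z_{ia}$ is resampled. Then $\E S'_{ia}=0$ and $\E|S'_{ia}|\le\sqrt{d'}\,\P(I=i)$. Both variables are bounded by $2d'$. Applying privacy to their upper and lower tails and integrating,
\[
\E S_{ia}\le e^{\eps}\E(S'_{ia})_+-e^{-\eps}\E(S'_{ia})_-+4d'\delta\le2\eps\sqrt{d'}\,\P(I=i)+4d'\delta .
\]
The sum over $i$ and $a$ is at most $2\eps m\sqrt{d'}+4d'n\delta<d'/2$, contradicting \eqref{eq:fp}. Thus $n^\star_{\eps,\delta}>Nm$.
\end{proof}

\subsection{Marginals: Lower Bound}

For the rest of the paper $d=1$. The family $\cQ_2$ of two-way marginals consists of the queries $1\{x^s=a,\ x^t=a'\}$ with $s\le t$ and $a,a'\in\{0,1\}$.

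\begin{theorem}[Lower bound for marginals]\label{thm:marg-lower}
There are constants $\alpha_0,C>0$ such that the following holds for all sufficiently large $T$ and all $\alpha\le\alpha_0$. If an $(\eps,\delta)$-private continual synthesizer on $n$ individuals is $\alpha$-accurate for $\cQ_2$, then
\[
n\ge\min\left\{\exp\left(\frac{\min\{T,\sqrt{T/\alpha}\}}{\log^CT}\right),\ \frac1{3\delta}\right\}.
\]
\end{theorem}

The previous protocol is too fragile for this purpose. Different synthetic records can cheat in different rounds, so that each marginal sees only a few violations. We need a protocol that stays sound when a fraction of order $\alpha$ of its rounds is rewritten with hindsight. We run it on the graph in the next lemma. The lemma is essentially due to \cite{EGS,ABP} and is proved in Appendix~\ref{app}.

\begin{lemma}[Depth-robust graph]\label{lem:graph}
For every $R\ge2$ there is a directed graph on $[R]$, with edges pointing upward and in-degree $O(\log R)$, in which deleting any $\sigma$ vertices leaves a directed path with at least $R-32\sigma$ vertices.
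\end{lemma}

We also use two published results.
\begin{itemize}
\item {\it Codes} \cite{Spielman}. For every message length $m$ there is a systematic binary code of length $\Theta(m)$ and constant relative distance, with an encoding circuit of size $O(m)$.
\item {\it Assignment testers} \cite[Section 9]{Dinur}, building on \cite{BS}. A Boolean circuit of size $s$ can be converted into $s\log^{O(1)}s$ constraints, each on two variables. The variables are the input bits and auxiliary variables over a fixed finite alphabet. Every accepted input extends to an assignment that satisfies all constraints. If an input has relative Hamming distance $\xi$ from the set of accepted inputs, every extension violates at least a fraction $c\xi$ of the constraints.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:marg-lower}]
For large constants $C_1,C_2$, set
\[
R=\big\lfloor\min\{T,\sqrt{T/\alpha}\}/\log^{C_1}T\big\rfloor,\qquad\sigma=\lceil C_2\alpha R\rceil,\qquad h=R-32\sigma .
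\]
For small $\alpha_0$ and large $T$ we have $h\ge R/2$. Give the individuals independent uniform identifiers in $\{0,1\}^h$. Let $\F$ be the smallest field of characteristic two with at least $100R^2$ elements. Let $D_0:\{0,1\}^h\to\F$ be the indicator of the set of real identifiers.

\paragraph{The protocol.} A \emph{node} is a pair $v=(t,\ell)$ with $\ell\in[h]$ and $0\le t-\ell\le32\sigma$. We call $t$ its round and $\ell$ its level. A node of level $1$ has the single parent $0$. For $\ell>1$, the parents of $(t,\ell)$ are the nodes $(s,\ell-1)$ such that $s\to t$ is an edge in Lemma~\ref{lem:graph}.

Each node has an independent uniform vector $r_v$ over $\F$, indexed by pairs $(v',a)$ of a parent and a bit. For $y\in\{0,1\}^h$, define recursively
\[
w_v^\circ(y)=\big(D_{v'}(a,y_{\ell+1},\dots,y_h)\big)_{v',a},\qquad
D_v(y_{\ell+1},\dots,y_h)=\ip{r_v}{w_v^\circ(y)} .
\]
At level $h$ the table $D_v$ is a single field element. A transcript $(y,(w_v)_v)$ is \emph{valid} if
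\begin{itemize}
\item $w_v(v',y_\ell)=\ip{r_{v'}}{w_{v'}}$ for every node $v=(t,\ell)$ and parent $v'$, where the right side is read as $1$ for $v'=0$;
\item $\ip{r_v}{w_v}=D_v$ for every node of level $h$.
\end{itemize}
If $y$ is a real identifier, the transcript $(y,(w_v^\circ(y))_v)$ is valid.

\paragraph{The panel.} The message of round $t$ lists $w_v$ for the nodes of that round, padded to a common length $m_0=O(\sigma\log^2R)$. A real record consists of the following parts, in order.
\begin{enumerate}
\item The encoding of its identifier $y$, padded to $Rm_0$ bits before encoding.
\item The separate encodings of its $R$ messages, with $w_v=w_v^\circ(y)$.
\item Satisfying values, written in binary, for the auxiliary variables of an assignment tester. The tested circuit reads parts 1 and 2, and checks that all blocks are codewords and that they encode a valid transcript. The vectors $r_v$ and the level-$h$ values $D_v$ are hard-wired.
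\item For each constraint of the tester and each pattern of the $O(1)$ bits that it reads, one bit indicating whether the record has that pattern.
\end{enumerate}
The circuit has size $R\sigma\log^{O(1)}R$, and so does the record. Since $R\sigma\le(1+C_2)T/\log^{C_1}T$, the record fits in $T$ waves when $C_1$ is large. We pad it with zeros.

\paragraph{Accuracy enforces the constraints.} Suppose that all marginals have error at most $\alpha$. Fix a constraint and a pattern $a$, with indicator bit $\zeta$. Among the synthetic records,
\[
\P(\text{pattern }a)\ge\P(\zeta=1)-\sum_l\P(\zeta=1,\ \text{bit }l\text{ differs from }a_l).
\]
Every term on the right is a query in $\cQ_2$, and the subtracted ones vanish on the real panel. So the synthetic frequency of $a$ is at least its real frequency minus $O(\alpha)$. Summing over the satisfying patterns shows that each constraint is violated by a fraction $O(\alpha)$ of the synthetic records.

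\paragraph{A false identifier violates many constraints.} Pick a synthetic record uniformly. Decode each block of its first two parts to a nearest codeword, obtaining $y$ and $(w_v)_v$. Call the record \emph{lucky} if some node has
\[
w_v\ne w_v^\circ(y)\qquad\text{and}\qquad\ip{r_v}{w_v-w_v^\circ(y)}=0 .
\]
The real data up to the end of round $t$ depend only on the identifiers and the random vectors of earlier rounds. Hence $w_v-w_v^\circ(y)$ is independent of $r_v$. There are at most $R^2$ nodes, so the record is lucky with probability at most $0.01$.

Suppose that the record is not lucky and $D_0(y)=0$. We claim that its first two parts have relative distance at least $c\sigma/R$ from every accepted input. Otherwise, by the distance of the codes, some valid transcript has identifier $y$ and agrees with $(w_v)_v$ outside at most $\sigma$ rounds. Lemma~\ref{lem:graph} gives a path $t_1<\dots<t_h$ that avoids these rounds. Since $\ell\le t_\ell\le\ell+32\sigma$, each $v_\ell=(t_\ell,\ell)$ is a node.

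Validity gives $w_{v_1}(0,y_1)=1\ne D_0(y)$, so $w_{v_1}\ne w^\circ_{v_1}(y)$. Whenever $w_{v_\ell}\ne w^\circ_{v_\ell}(y)$, the absence of luck gives
\[
\ip{r_{v_\ell}}{w_{v_\ell}}\ne D_{v_\ell}(y_{\ell+1},\dots,y_h).
\]
For $\ell<h$, validity then forces $w_{v_{\ell+1}}\ne w^\circ_{v_{\ell+1}}(y)$. For $\ell=h$, the display contradicts validity. This proves the claim, so the record violates a fraction at least $c\sigma/R$ of the constraints.

\paragraph{Conclusion.} By Markov's inequality, the probability that the release is accurate, the record is not lucky and $D_0(y)=0$ is $O(\alpha R/\sigma)$. This is at most $0.01$ for large $C_2$. Therefore
\begin{equation}\label{eq:copy}
\P(y\text{ is the identifier of a real individual})\ge0.97 .
\end{equation}
On the other hand, $y$ is a private function of the identifiers. Resampling one identifier shows that $y$ equals it with probability at most $e^\eps2^{-h}+\delta$. Hence $n(e^\eps2^{-h}+\delta)\ge0.97$, and the theorem follows from $h\ge R/2$.
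\end{proof}

The proof of \eqref{eq:copy} does not use privacy. On this instance, accuracy alone forces the synthesizer to copy.

\subsection{Marginals: Upper Bound}\label{sec:marg-upper}

\begin{theorem}[Upper bound for marginals]\label{thm:marg-upper}
Let $\cQ$ be a finite family in which each query depends on at most $k$ waves, not necessarily consecutive. Then
\[
n^\star_{\eps,0}(\cQ,\alpha)\le\exp\Big(C\min\{T,\sqrt{kT/\alpha}\}\,\log^2(2T/\alpha)\Big)\,\frac{\log(2|\cQ|)}{\eps}.
\]
\end{theorem}

For $k=2$ this matches the exponent of Theorem~\ref{thm:marg-lower} up to logarithmic factors. In particular, at a small constant error and constant $\eps$, two-way marginals have sample complexity $\exp(\tilde\Theta(\sqrt T))$ under pure privacy.

The idea is to cut time into blocks of $B$ waves. If a record could wait until the end of each block, the test classes would be enlarged only $T/B$ times. Instead, the record guesses the block bit by bit, and afterwards repairs a hidden copy of it. A repair is needed only when predictors of neighboring complexities disagree on the block. A block holds only $B$ bits of information, so this is rare for a complexity drawn at random from about $B/\alpha$ levels. Balancing $T/B$ against $B/\alpha$ gives the exponent.

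The following lemma, proved in Appendix~\ref{app}, shows that the error of the guess is quadratic in the disagreement. A \emph{predictor} is a sequence $p=(p_\tau)$, where $p_\tau\in[0,1]$ is a function of the past that serves as the probability that bit $\tau$ equals $1$.

\begin{lemma}[Second-order error]\label{lem:second}
Let $\phi(u,x_1,\dots,x_b)\in[0,1]$, and let $p^-,p,p^+$ be predictors. There are $[-1,1]$-valued functions $w^0_\tau,\dots,w^3_\tau$ of $(u,x_{<\tau})$, with $w^0_\tau$ determined by $(\phi,p^-)$ and the others by $(\phi,p^-,p)$, that have the following property. Suppose that $(U,X_1,\dots,X_b)$ satisfies, for all $\tau$ and $j\in[3]$,
\[
\P(X_\tau=1\mid U,X_{<\tau})\in[\tfrac13,\tfrac23],\qquad
|\E(X_\tau-p_\tau)w^0_\tau|\le\gamma,\qquad
|\E(X_\tau-p^+_\tau)w^j_\tau|\le\gamma .
\]
Let $\E^p$ denote expectation when $U$ keeps its law and the bits are generated by $p$. Then
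\[
|\E\phi-\E^p\phi|\lesssim b\gamma+\sum_{\tau=1}^b\E\big[(p^+_\tau-p_\tau)^2+(p_\tau-p^-_\tau)^2\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:marg-upper}]
If $k/\alpha>T$, apply Theorem~\ref{thm:gen-upper} with $d=1$. Otherwise let $\gamma=c_0(\alpha/T)^3$ for a small constant $c_0$, and let $m$ be the least odd integer above $18\log(1/\gamma)$. For a large constant $C_0$, set
\[
B=\lceil\sqrt{\alpha T/k}\rceil,\qquad R=\lceil T/B\rceil,\qquad b=mB,\qquad L_0=\lceil C_0kb/\alpha\rceil,\qquad L=L_0+2R .
\]
Then $L\lesssim\sqrt{kT/\alpha}\,\log(2T/\alpha)$. Pad the panel with zero waves to length $RB$.

Encode a record by replacing each bit with $m$ copies, each flipped independently with probability $1/3$. Majority decoding, denoted by $\maj$, recovers any given bit with probability at least $1-\gamma$. Let $\mu$ be the exact law of the encoding of a uniformly chosen real record. It has $R$ blocks of $b$ bits, and $\mu_i$ denotes the law of the first $i$ blocks. Under $\mu$, every bit has conditional probability in $[1/3,2/3]$ given its past. The law of the first $mt$ bits is available at wave $t$.

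We describe the calls to Algorithm~\ref{alg:fit} first and their test classes afterwards. All estimates are on the event that every selection succeeds.

\paragraph{Predictors.} For each encoded position $\tau$, set $p^0_\tau=1/2$. For $\ell=1,\dots,L$, obtain $p_\tau^\ell$ by fitting the law of bit $\tau$ given its past, with base $p_\tau^{\ell-1}$, tests $\cH_\tau^\ell$ and $\Lambda=1$.

Here $\Phi(g)$ is the decrease in logarithmic loss under $\mu$. This loss starts at $\log2$ and is nonnegative. So $\Lambda=1$ is valid, and the final values of $\Phi$ sum to at most $\log2$ over the levels. Proposition~\ref{prop:fit} and Pinsker's inequality give, for every block $i$,
\begin{equation}\label{eq:energy}
\sum_{\ell=1}^Lv_i^\ell\le3b,\qquad\text{where}\quad v_i^\ell=\sum_{\tau\in\text{block }i}\E_\mu(p_\tau^\ell-p_\tau^{\ell-1})^2 .
\end{equation}

\paragraph{Repair kernels.} At the end of block $i$, fit a kernel $\rho_i^\ell$ for each $\ell\in[L-2]$. Its source $P$ draws a history $u\sim\mu_{i-1}$ and then a block $y$ from the predictor $p^{\ell+1}$. Its target is $\mu_i$ and its test class is $\cF_i^\ell$. Its base is
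\[
\rho_0(z\mid u,y)=(1-e^{-\beta})1\{z=y\}+e^{-\beta}2^{-b},\qquad\beta=b/\gamma .
\]
For any tilt $g$ we have $\bar g(u,y)\ge g(u,y)-1$, and
\[
\phi_g(u,y)=1-\frac{\max_zg(u,z)-\bar g(u,y)}{2\beta}\in[0,1].
\]
Since $P$ and $\mu_i$ have the same marginal for $u$,
\[
\Phi(g)\le1+\mu_i\bar g-P\bar g=1+2\beta(\mu_i\phi_g-P\phi_g).
\]
We may thus take $\Lambda=1+2\beta$. Write $\phi_i^\ell$ for $\phi_g$ at the output tilt.

Let $\kappa_i^\ell(z\mid u)$ be the kernel that draws $y$ from $p^{\ell+1}$ and then $z$ from $\rho_i^\ell$. Let $\chi_i^\ell(u)$ be the probability that $z\ne y$ in this experiment. The base kernel gives $\{z\ne y\}$ probability at most $e^{-\beta}$, so data processing gives $\KL(\rho_g\|\rho_0)\ge\beta\rho_g(z\ne y)-\log2$. By Proposition~\ref{prop:fit},
\begin{equation}\label{eq:repair}
\mu_{i-1}\chi_i^\ell\le14\,(\mu_i\phi_i^\ell-P\phi_i^\ell)+8\gamma .
\end{equation}

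\paragraph{Test classes.} Put $q\circ\maj$ into $\cF_R^\ell$ for all $q\in\cQ$ and all $\ell$. For each block $i$ and level $\ell\le L-2$, let $w_\tau^0,\dots,w_\tau^3$ be the functions of Lemma~\ref{lem:second} for $(\phi,p^-,p)=(\phi_i^\ell,p^\ell,p^{\ell+1})$. For \emph{every conceivable value} of the tilts involved, include
\begin{itemize}
\item the function $x_\tau w_\tau^0$ in $\cH_\tau^{\ell+1}$, for each $\tau$ in block $i$;
\item the functions $x_\tau w_\tau^j$, $j\in[3]$, in $\cH_\tau^{\ell+2}$, for each $\tau$ in block $i$;
\item the functions $\chi_i^\ell$ and $\kappa_i^\ell f$, $f\in\cF_i^\ell$, in $\cF_{i-1}^{\ell+2}$, if $i\ge2$.
\end{itemize}
Finally add $0$ and all negatives. A test of level $\ell$ refers only to tilts and tests of lower levels. The classes are therefore defined by induction on the level, before any data arrive.

There are at most $J_0=2RbL$ calls to Algorithm~\ref{alg:fit}. Let $M$ be the largest round limit among them, so that $J_0M\le(2T/\alpha)^C$. Suppose that all classes of level at most $\ell$ have size at most $e^{s_\ell}$, where $s_\ell\ge s_1=\log(2|\cQ|+1)$. The tilts of these levels have at most $e^{J_0Ms_\ell}$ conceivable joint values. Each value adds at most $2(e^{s_\ell}+4)$ tests to a class of level $\ell+1$. We may thus take $s_{\ell+1}=CJ_0Ms_\ell$, which gives
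\[
s_L\le(2T/\alpha)^{CL}\log(2|\cQ|+1).
\]
With $J=J_0M$ and $\eps_0=\eps/J$, the procedure is $(\eps,0)$-private, and the sample size in the theorem satisfies \eqref{eq:n}.

By construction and Proposition~\ref{prop:fit}, Lemma~\ref{lem:second} applies to the fitted objects with $p^+=p^{\ell+2}$. Combining it with \eqref{eq:repair},
\begin{equation}\label{eq:mismatch}
\mu_{i-1}\chi_i^\ell\lesssim v_i^{\ell+1}+v_i^{\ell+2}+b\gamma .
\end{equation}

\paragraph{Generation.} Each synthetic record independently draws $r$ uniformly from $[L_0]$, and uses level $\ell_i=r+2(R-i)$ in block $i$. It keeps a hidden history $Z^1,\dots,Z^{i-1}$. Starting from this history, it samples a block $Y^i$ bit by bit from $p^{\ell_i+1}$, and releases the majority of each group of $m$ bits. The predictors for a group are available at the corresponding wave, so the release is continual. When the block ends, the record applies $\rho_i^{\ell_i}$ to $Y^i$ and appends the result $Z^i$ to its hidden history.

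Condition on the fitted objects and on $r$. The hidden history is generated by the kernels $\kappa_i^{\ell_i}$, and $\ell_{i-1}=\ell_i+2$. By Proposition~\ref{prop:chain}, its law $\nu_i$ is within $i\gamma$ of $\mu_i$ on every test in $\cF_i^{\ell_i}$. This covers the mismatch functions $\chi_{i+1}^{\ell_{i+1}}$. Averaging \eqref{eq:mismatch} over $r$ and using \eqref{eq:energy}, we obtain for every block
\[
\P(Y^i\ne Z^i)\lesssim b/L_0+(b+R)\gamma .
\]
A query touches at most $k$ blocks. Its mean on a released record therefore differs from $q(X)$ by at most
\[
\underbrace{Ck\big(b/L_0+(b+R)\gamma\big)}_{\text{repairs}}+\underbrace{R\gamma}_{\text{hidden history}}+\underbrace{k\gamma}_{\text{decoding}}\le\alpha/2,
\]
for large $C_0$ and small $c_0$. The $n$ records are conditionally independent, so Hoeffding's inequality bounds the sampling error by $\alpha/2$ for all queries with probability $0.995$.
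\end{proof}

\appendix
\section{Omitted Proofs in Section \ref{sec:theory}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
For each power of two $k\le R$, take the intervals $(4kj,4kj+8k]\cap[R]$ with $j\ge0$. On each, place a bounded-degree graph in which any two disjoint sets of size at least $k/4$ are joined by an edge. Such graphs exist by the expander mixing lemma, with complete graphs for small sizes. Orient all edges upward. The in-degree is $O(\log R)$. Any two disjoint sets of size at least $k/4$ within an interval of length $4k$ are joined by an edge.

Let $S$ be the deleted set. Call $t$ \emph{good} if $S$ has density at most $1/16$ in every subinterval of $[R]$ that contains $t$. The other vertices are covered by intervals of density above $1/16$. A minimal such cover contains each point at most twice, so at most $32|S|$ vertices are not good.

Let $t$ be good. We claim that it reaches, avoiding $S$, at least half of $[t,t+k)$ whenever $k$ is a power of two and this interval lies in $[R]$. This is clear for $k=1$. Suppose that it holds for $k$ and that $[t,t+2k)\subseteq[R]$. In $[t+k,t+2k)$, at most $k/8$ vertices are deleted, and fewer than $k/4$ have no edge from the reached part of $[t,t+k)$. So the claim holds for $2k$. The same argument applies backward in time.

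For good $s<t$, choose a power of two with $2k\le t-s+1<4k$. Then $s$ reaches half of $[s,s+k)$, and half of $(t-k,t]$ reaches $t$. An edge joins these two sets, so $s$ reaches $t$. Joining consecutive good vertices gives a path through all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
For a function $V_\tau$ of $(u,x_{\le\tau})$, let $\nabla V_\tau$ be its value at $x_\tau=1$ minus its value at $x_\tau=0$. Let $a_\tau$ and $a^-_\tau$ be the means of $\phi$ given $(u,x_{\le\tau})$ when the remaining bits are generated by $p$ and by $p^-$, respectively. Put
\[
G_\tau=a_\tau-a^-_\tau,\qquad H_\tau=G_\tau a_\tau,\qquad h_\tau=|p^+_\tau-p_\tau|+|p_\tau-p^-_\tau| .
\]
Then $|H_\tau|\le|G_\tau|\le1$ and $G_b=H_b=0$. The required functions are
\[
w^0_\tau=\nabla a^-_\tau,\qquad w^1_\tau=\tfrac12\nabla G_\tau,\qquad
w^2_\tau=\tfrac12G_{\tau-1}\nabla G_\tau,\qquad w^3_\tau=\tfrac12H_{\tau-1}\nabla H_\tau .
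\]
Define
\[
v=b\gamma+\sum_\tau\E h_\tau^2,\qquad W=\sum_\tau\E(\nabla G_\tau)^2,\qquad W'=\sum_\tau\E(G_{\tau-1}\nabla a_\tau)^2 .
\]
The increments of $a$ and $G$ are
\begin{equation}\label{eq:incr}
a_\tau-a_{\tau-1}=(X_\tau-p_\tau)\nabla a_\tau,\qquad
G_\tau-G_{\tau-1}=(X_\tau-p^-_\tau)\nabla G_\tau+(p^-_\tau-p_\tau)\nabla a_\tau .
\end{equation}
Since $\E\phi-\E^p\phi=\E(a_b-a_0)$,
\[
\E\phi-\E^p\phi=\sum_\tau\E\big[(X_\tau-p_\tau)\nabla a^-_\tau+(X_\tau-p^+_\tau)\nabla G_\tau+(p^+_\tau-p_\tau)\nabla G_\tau\big].
\]
The hypotheses on $w^0$ and $w^1$ and the Cauchy--Schwarz inequality bound the absolute value by $3b\gamma+\sqrt{vW}$. It remains to show that $W\lesssim v$.

For $V\in\{G,H\}$, write $V_\tau-V_{\tau-1}=(X_\tau-p^+_\tau)\nabla V_\tau+\xi_\tau^V$. Here $\xi_\tau^V$ is the mean of the increment when bit $\tau$ is drawn from $p^+_\tau$. The conditional variance of $X_\tau$ is at least $2/9$. Expanding $V_b^2-V_0^2\le0$ and using the hypotheses on $w^2$ and $w^3$, we get
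\begin{equation}\label{eq:qv}
\frac29\sum_\tau\E(\nabla V_\tau)^2\le\sum_\tau\E(V_\tau-V_{\tau-1})^2
\le-2\sum_\tau\E\,V_{\tau-1}(V_\tau-V_{\tau-1})
\le4b\gamma+2\sum_\tau\E|V_{\tau-1}\xi^V_\tau| .
\end{equation}
By \eqref{eq:incr}, for either value of bit $\tau$ we have $|a_\tau-a_{\tau-1}|\le|\nabla a_\tau|\le1$ and $|G_\tau-G_{\tau-1}|\le|\nabla G_\tau|+h_\tau$. Together with the product rule for $H=Ga$, equation \eqref{eq:incr} also gives
\[
|\xi^G_\tau|\le h_\tau\big(|\nabla G_\tau|+|\nabla a_\tau|\big),\qquad
|\xi^H_\tau|\le|\nabla a_\tau|\big(3h_\tau+|\nabla G_\tau|\big)+h_\tau|\nabla G_\tau| .
\]
Substituting into \eqref{eq:qv} and using $|H|\le|G|\le1$,
\begin{equation}\label{eq:two}
W\lesssim v+\sqrt v\,(\sqrt W+\sqrt{W'}),\qquad
\sum_\tau\E(\nabla H_\tau)^2\lesssim v+W+\sqrt{W'}\,(\sqrt v+\sqrt W).
\end{equation}
Next, $\nabla H_\tau=G_\tau|_{x_\tau=0}\,\nabla a_\tau+a_\tau|_{x_\tau=1}\,\nabla G_\tau$, so
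\[
|G_{\tau-1}\nabla a_\tau|\le|\nabla H_\tau|+2|\nabla G_\tau|+h_\tau .
\]
The second bound in \eqref{eq:two} now gives $W'\lesssim v+W+\sqrt{W'(v+W)}$, and hence $W'\lesssim v+W$. The first bound then gives $W\lesssim v+\sqrt{vW}$, and hence $W\lesssim v$.
\end{proof}

\end{document}
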